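\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\DeclareMathOperator{\Haf}{Haf}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\blam}{\bar{\lambda}}
\newcommand{\suppnote}[1]{Supplementary Note~\ref{app:#1}}
\DontPrintSemicolon

\begin{document}

\title{Classical Sampling from Gaussian Boson Sampling Distributions\\ on All Graphs in Nearly Quadratic Time}
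\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graph applications of Gaussian Boson Sampling (GBS) draw a vertex set with probability proportional to the squared Hafnian of the subgraph it induces. We show that a classical algorithm samples this distribution in $\tilde O(n^2)$ time on every $n$-vertex graph with bounded non-negative edge weights, with polylogarithmic dependence on the error. The previous bounds were $\tilde O(mn^4)$ for general graphs with $m$ edges and, through algorithms for the permanent, $\tilde O(n^3)$ for bipartite graphs. We also prove an $\Omega(n^2)$ lower bound, so the exponent is optimal. The algorithm anneals a monomer-dimer model on two coupled copies of the graph, and a feedback rule sets the monomer weight of each vertex. The analysis needs no mixing time. It combines canonical paths that never switch a cycle with a correlation inequality for the two copies that does not depend on the degrees.
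\end{abstract}

\maketitle

\section{Introduction}

Gaussian Boson Sampling (GBS)~\cite{hamilton} underlies several of the largest photonic experiments on quantum computational advantage~\cite{zhong,madsen}. It has also been proposed as a tool for graph problems. A device programmed with an adjacency matrix favors subgraphs that have many perfect matchings~\cite{bradler}, and this bias has been used to search for dense subgraphs, both in simulation~\cite{arrazola} and in experiment~\cite{deng}. The value of such applications depends on what the same samples cost classically.

Successive works have lowered this cost. Oh \emph{et al.}~\cite{oh} gave a fast sampler for a related distribution, in which the Hafnian is not squared. Zhang \emph{et al.}~\cite{zhang} reached the squared Hafnian with a double-loop Glauber dynamics. Their main theorems cover unweighted graphs in which each vertex misses at most a constant number $\xi$ of its possible neighbors, with running time $\tilde O(n^{2\xi+17})$ for bipartite graphs and $\tilde O(n^{2\xi+20})$ otherwise. They asked whether a provable sampler for general graphs can cost about as much as the quantum device. Anand \emph{et al.}~\cite{anand} removed the density assumption. They reduced the problem to sampling perfect matchings of the product graph $G\,\square\,K_2$ and obtained time $\tilde O(mn^4)$ for all graphs with $n$ vertices and $m$ edges. To our knowledge this is the best earlier bound for general graphs.

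Algorithms for matchings have since advanced considerably. When $G$ is bipartite, the reduction of Ref.~\cite{anand} can be combined with the $\tilde O(n^3)$ permanent algorithm of Chen, Guo, Vigoda, and Yang~\cite{cgvy}. That algorithm contains an $\tilde O(n^2)$ annealing sampler, which needs auxiliary weights that are learned in $\tilde O(n^3)$ time. Perfect matchings of general graphs can now be approximately counted in polynomial time~\cite{openai,liumeng}, a result we do not use. Miao and Yin~\cite{miaoyin} sample matchings in nearly linear time at any fixed edge activity. The reduction, however, needs activities that grow polynomially with $n$.

In this work, we sample the GBS distribution in $\tilde O(n^2)$ time on every graph with bounded non-negative weights, preprocessing included, and we prove that $\Omega(n^2)$ time is necessary (Table~\ref{tab:compare}). The gain over Ref.~\cite{anand} is a factor of order $mn^2$, up to logarithms. For dense graphs, the bound falls from $\tilde O(n^6)$ to nearly the size of the input. It also matches, up to logarithms, the number of beam splitters in a universal $n$-mode interferometer~\cite{reck}, which answers the question of Ref.~\cite{zhang} at the level of operation counts.

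\begin{table}[b]
\caption{Time to draw one sample, for bounded edge weights and inverse-polynomial error.}
\label{tab:compare}
\begin{ruledtabular}
\begin{tabular}{lll}
Reference & Graphs & Time\\
\hline
Zhang \emph{et al.}~\cite{zhang} & nearly complete & $\tilde O(n^{2\xi+20})$\\
Anand \emph{et al.}~\cite{anand} & all & $\tilde O(mn^4)$\\
Ref.~\cite{anand} with Ref.~\cite{cgvy} & bipartite & $\tilde O(n^3)$\\
This work & all & $\tilde O(n^2)$\\
This work, lower bound & dense & $\Omega(n^2)$
\end{tabular}
\end{ruledtabular}
\end{table}

Section~\ref{sec:gbs} defines the problem, and Section~\ref{sec:pivot} describes the Markov chain we use. Section~\ref{sec:anneal} presents the sampler and its guarantees, and Section~\ref{sec:lower} states the lower bound. All proofs are in the Supplementary Information.

\section{Results}

\subsection{Gaussian Boson Sampling on graphs}\label{sec:gbs}

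Let $W$ be a symmetric matrix indexed by a set $V$ of size $n\ge2$, with zero diagonal and entries in $[0,\lambda]$. Its positive entries define a weighted graph $G$. For $S\subseteq V$, the Hafnian $\Haf(W_S)$ is the total weight of the perfect matchings of the induced subgraph $G[S]$, where the weight of a matching is the product of its edge weights. In particular, the empty set has Hafnian $1$. The GBS distribution is
\begin{align}\label{eq:mu}
\mu(S)=\frac{\Haf^2(W_S)}{\cZ},\qquad \cZ=\sum_{S\subseteq V}\Haf^2(W_S).
\end{align}
For an unweighted graph with adjacency matrix $A$, the choice $W=\lambda A$ gives $\mu(S)\propto\lambda^{|S|}\Haf^2(A_S)$. This is the distribution of Refs.~\cite{zhang,anand}, with $\lambda=c^2$ in their notation.

If $\|W\|<1$, then $\mu$ is the output law of an ideal GBS device programmed with $W$, conditioned on no mode holding more than one photon~\cite{hamilton,bradler}. We make no assumption on $\|W\|$. We write $\blam=\max\{1,\lambda\}$, so every physically realizable instance has $\blam=1$.

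Running times count arithmetic operations, comparisons, exponentials, logarithms, and uniform random numbers at unit cost.

\subsection{Pivot dynamics for matchings}\label{sec:pivot}

Following Anand \emph{et al.}~\cite{anand}, let $H=G\,\square\,K_2$. Its vertex set is $U=V\cup V'$. It consists of two weighted copies of $G$ and, for each $v\in V$, a \emph{rung} $vv'$ of weight $1$. We write $w_{yz}$ for the edge weights of $H$, with $w_{yz}=0$ on non-edges.

For a perfect matching $M$ of $H$, put $S(M)=\{v\in V:vv'\notin M\}$. Given $S(M)=S$, the two copies of $S$ are matched independently, so these matchings have total weight $\Haf^2(W_S)$. Hence $S(M)$ has law $\mu$ whenever $M$ is a perfect matching drawn in proportion to its weight.

We approach perfect matchings through the set of all matchings of $H$. Call an unmatched vertex a \emph{hole}. Let $D(M)$ be the set of holes of $M$, and let $\chi_v(M)=\one[v\in D(M)]$. A \emph{field} $\theta\in\mathbb R^U$ assigns monomer weights $h_v=e^{\theta_v}$ and defines
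\begin{align}
\pi_\theta(M)=\frac1{Z_\theta}\prod_{e\in M}w_e\prod_{v\in D(M)}h_v\ \propto\ \prod_{e\in M}x_e,
\end{align}
where $x_{yz}=w_{yz}/(h_yh_z)$. Let $q_v=\E_{\pi_\theta}\chi_v$. The field does not affect the relative weights of perfect matchings, so we are free to choose it. We call it \emph{symmetric} if $\theta_v=\theta_{v'}$ for all $v\in V$.

Given numbers $\kappa_z>0$, the \emph{pivot dynamics} is the continuous-time chain in which each vertex $z\in U$ acts as follows.
\begin{itemize}
\item At rate $\kappa_z$, it drops its matching edge, if it has one.
\item For each hole $y$ adjacent to $z$, at rate $\kappa_zx_{yz}$, it drops its matching edge, if it has one, and is matched to $y$.
\end{itemize}
This chain is reversible with respect to $\pi_\theta$ for every $\kappa$. Its moves are those of Jerrum and Sinclair~\cite{js}. We will take $\kappa_z$ close to $q_z$. Rates based on learned hole probabilities were used at fixed activity by Miao and Yin~\cite{miaoyin}. The total rate out of a matching $M$ is at most
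\begin{align}
\Gamma(M)=\sum_{z\in U}\kappa_z+\sum_{y\in D(M)}\rho_y,\qquad \rho_y=\sum_{z}x_{yz}\kappa_z.
\end{align}

The average rate is therefore governed by $\sum_{y,z}x_{yz}q_yq_z$. Our first result bounds this sum linearly in $n$, regardless of the degrees. Put
\begin{align}
R=\begin{cases}2n&\text{if $G$ is bipartite,}\\ 29\blam n&\text{otherwise.}\end{cases}
\end{align}

\begin{proposition}\label{prop:rate}
For every symmetric field, $q_v\le h_v/2$ for all $v\in U$, and $\sum_{y,z\in U}x_{yz}q_yq_z\le R$.
\end{proposition}

In a bipartite graph, adjacent holes are positively correlated, and the bound follows at once. Odd cycles destroy this property. For general graphs we use the reflection that exchanges the two copies of $G$. It turns partition functions into inner products, and a commutator estimate then bounds the contribution of odd cycles (\suppnote{rate}).

\subsection{Annealed pivot dynamics}\label{sec:anneal}

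We begin with monomer weights so large that $\pi_\theta$ is easy to sample, and change them until perfect matchings are likely. The parameters, whose constants are not optimized, are
\begin{equation}\label{eq:params}
\begin{gathered}
\delta=\frac1{2700n},\qquad \Lambda=90R,\qquad L=15^3\Lambda,\\
h_*=n\sqrt{\blam},\qquad K=\lceil\ln(6nh_*)\rceil,\qquad T_p=2^{10}pLK.
\end{gathered}
\end{equation}
A \emph{schedule} is a list of at most $K$ phases $(s,\kappa)$, each lasting one unit of time, with $s\in\{-1,0,1\}^U$. The field $\theta(t)$ starts with all monomer weights equal to $h_*$. During a phase it moves with velocity $\dot\theta=s$, while $\kappa$ stays fixed. We abbreviate $\pi_{\theta(t)}$ and $Z_{\theta(t)}$ to $\pi_t$ and $Z_t$.

Algorithm~\ref{alg:run} follows a schedule and records the importance weight of Jarzynski~\cite{jarzynski} and Neal~\cite{neal}.

\begin{algorithm}[h]
\KwIn{A schedule with $k$ phases and a speed $T$.}
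\KwOut{A trajectory $(X_t)_{0\le t\le k}$ and a weight $Y$.}
Include each edge $e$ of $H$ independently with probability $x_e/(1+x_e)$, evaluated at $\theta(0)$. Repeat until the result is a matching $X_0$.\;
For $0\le t\le k$, run the pivot dynamics with field $\theta(t)$ and the current $\kappa$, with all rates multiplied by $T$.\;
Set $Y=\exp\int_0^k\sum_{v\in D(X_t)}\dot\theta_v(t)\,dt$.\;
\caption{One Annealing Run}\label{alg:run}
\end{algorithm}

\begin{definition}
A pair $(\theta,\kappa)$ is \emph{admissible} if, for all $z\in U$,
\begin{align}
\kappa_z\ge q_z+\delta,\qquad \rho_z\le L,\qquad \E_{\pi_\theta}\Gamma\le L.
\end{align}
A schedule is admissible if this holds throughout each phase, endpoints included.
\end{definition}

\begin{proposition}\label{prop:weights}
Run an admissible schedule with $k$ phases at speed $T_p$, where $p\ge1$, and put $\bar Y=YZ_0/Z_k$. Then
\begin{gather}
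\E\big[\bar Y\,\one[X_k=M]\big]=\pi_k(M)\quad\text{for all }M,\\
\E\bar Y^{p+1}\le e^{p/10},\qquad \E\bar Y^{-p}\le e^{p/10}.
\end{gather}
\end{proposition}

Such a run makes about $T_pKL=\tilde O(R^2)$ moves, and its weight is concentrated enough for rejection sampling.

The reason no mixing time is needed is that the derivative of $\ln\pi_t$ is an affine function of the hole indicators. The chain only has to respond to such functions. The covariance of a hole indicator with any other function can be routed along a single alternating path, so alternating cycles never have to be switched (\suppnote{paths}).

This argument builds on several known ideas. The encoding of paths is due to Jerrum and Sinclair~\cite{js}. Switching only one component appears in the transport flows of Ref.~\cite{transport} and the coupled flows of Refs.~\cite{cvy,cgvy}, which also bound the variance of hole statistics. Annealing has been analyzed through transport in Refs.~\cite{gtc,he}, and Feynman--Kac semigroups through transport-information inequalities in Ref.~\cite{glwy}.

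It remains to find an admissible schedule. Lowering all monomer weights together does not guarantee $\rho_y\le L$, because Proposition~\ref{prop:rate} controls only an average. We therefore \emph{raise} $h_y$ when the rate at $y$ is large and lower it otherwise. Raising $h_y$ at full speed offsets whatever the other vertices do, so every vertex can regulate its own rate. As in Ref.~\cite{jsv}, the unknown probabilities are learned along the way. Algorithm~\ref{alg:main} gives the full procedure.

\begin{algorithm}[h]
\KwIn{The matrix $W$ and an error $\eps\in(0,1/2)$.}
\KwOut{A vertex set $S\subseteq V$.}
Start with an empty schedule and $\hat q_z=1/2$ for all $z\in U$.\;
\For{$k=1,\dots,K$}{
Set $\kappa_z=15(\hat q_z+\delta)$ for all $z$.\;
With $x$ evaluated at $\theta(k-1)$, set $s_y=+1$ if $\sum_zx_{yz}(\hat q_z+\delta)>\Lambda$, and $s_y=-1$ otherwise. Append the phase $(s,\kappa)$.\;
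\If{$k<K$}{
Make $\lceil8\ln(8nK/\eps)\rceil$ independent runs, at speed $T_1$, of the schedule followed by a temporary phase $(0,\kappa)$.\;
For $v\in V$, set $\hat q_v=\hat q_{v'}$ to the median, over the runs, of the time for which $v$ is a hole in the temporary phase.\;
}}
Set $p=\lceil2\ln(16/\eps)\rceil$. Make one run at speed $T_p$ and call its weight $Y_*$.\;
\For{$i=1,\dots,\lceil32\ln(8/\eps)\rceil$}{
Make a new run at speed $T_p$. If $X_K$ is perfect, return $S(X_K)$ with probability $\min\{1,Y/(4Y_*)\}$.\;
}
Return $\varnothing$.\;
\caption{GBS Sampling with Feedback}\label{alg:main}
\end{algorithm}

\begin{proposition}\label{prop:feedback}
Suppose that, for each of the first $k$ phases of Algorithm~\ref{alg:main}, the estimates used satisfy $q_z/2\le\hat q_z\le2q_z$ for all $z$ at the start of the phase. Then these phases form an admissible schedule. If $k=K$, then $\pi_K$ gives perfect matchings probability at least $1/2$.
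\end{proposition}

These three propositions yield our main results. In both, Algorithm~\ref{alg:main} is stopped, with output $\varnothing$, if it exceeds the stated time. For bipartite graphs, the size of the weights enters only through logarithms:

\begin{theorem}\label{thm:bip}
Let $G$ be any bipartite graph with $n$ vertices and edge weights in $[0,\lambda]$. For $\eps\in(0,1/2)$, Algorithm~\ref{alg:main} samples within total variation distance $\eps$ of $\mu$ in time $O\big(n^2\log^6(n\blam/\eps)\big)$.
\end{theorem}

For general graphs, the dependence on $n$ is the same:

\begin{theorem}\label{thm:main}
Let $G$ be any graph with $n$ vertices and edge weights in $[0,\lambda]$. For $\eps\in(0,1/2)$, Algorithm~\ref{alg:main} samples within total variation distance $\eps$ of $\mu$ in time
\begin{align}
O\big(\blam^2n^2\log^6(n\blam/\eps)\big).
\end{align}
\end{theorem}

The implied constants are absolute. The same runs also estimate the normalizing constant in Eq.~\eqref{eq:mu}.

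\begin{corollary}\label{cor:count}
For $\eps\in(0,1/2)$, one can estimate $\cZ$ to relative error $\eps$, with success probability at least $3/4$, in time $O\big(R^2\eps^{-2}\log^6(n\blam/\eps)\big)$.
\end{corollary}

\subsection{Optimality of the exponent}\label{sec:lower}

A sample has only $n$ bits, so one might hope to produce it without reading most of the graph. This is impossible, even with random access to both the adjacency matrix and the adjacency lists. A \emph{query} asks for the degree of a vertex, for the $i$th entry of its adjacency list, or whether two vertices are adjacent.

\begin{theorem}\label{thm:lower}
Fix $\lambda>0$ and $\eps\le\lambda^2/(64+4\lambda^2)$. Any classical algorithm that samples within total variation distance $\eps$ of $\mu(S)\propto\lambda^{|S|}\Haf^2(A_S)$ on all unweighted $n$-vertex graphs makes $\Omega_\lambda(n^2)$ queries in the worst case. This remains true for graphs of minimum degree at least $n/3-1$.
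\end{theorem}

\section{Discussion}

For fixed $\lambda$ and small fixed error, the worst-case classical cost of sampling the GBS distribution of an $n$-vertex graph is $n^2$ up to logarithmic factors. A search heuristic that uses samples from $\mu$ can therefore be run classically at this cost per sample. The result is asymptotic: our constants are large, and we have not tested the algorithm numerically. It relies on non-negative weights and says nothing about the complex matrices used in quantum advantage experiments.

Three questions remain open.
\begin{itemize}
\item The lower bound uses dense graphs. Is $\tilde O(m+n)$ time possible on sparse graphs?
\item Can the factor $\blam^2$ in Theorem~\ref{thm:main} be removed, as it is for bipartite graphs? The bound of Ref.~\cite{anand} has smaller powers of $\blam$ and $\log(1/\eps)$, so it can still be better for very large weights or exponentially small errors.
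\item Applications often prescribe the size of the subgraph. Post-selection handles sizes that are likely under $\mu$. Can every size be sampled in nearly quadratic time?
\end{itemize}

\onecolumngrid
\newpage
\renewcommand{\appendixname}{Supplementary Note}
\appendix
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theequation}{S\arabic{section}.\arabic{equation}}

\section*{Supplementary Information}

\suppnote{paths} constructs the canonical paths and derives the covariance inequalities we need. \suppnote{rate} proves Proposition~\ref{prop:rate}. \suppnote{run} analyzes one annealing run and proves Proposition~\ref{prop:weights}. \suppnote{main} proves Proposition~\ref{prop:feedback}, Theorems~\ref{thm:bip} and~\ref{thm:main}, and Corollary~\ref{cor:count}. \suppnote{lower} proves Theorem~\ref{thm:lower}.

\section{Canonical Paths for Hole Indicators}\label{app:paths}

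Fix a field $\theta$, not necessarily symmetric, and positive numbers $\kappa_z$. Expectations and covariances in this note refer to $\pi=\pi_\theta$. Write $q_{vz}=\E[\chi_v\chi_z]$.

We label a move of the pivot dynamics by $\tau=(z,B,a,b)$. Here $B$ is a matching with a hole at the \emph{pivot} $z$. Each of $a\ne b$ is either an edge from $z$ to another hole of $B$ or the symbol $\varnothing$, for which we set $x_\varnothing=1$. The move takes $\tau^-=B+a$ to $\tau^+=B+b$ at rate $\kappa_zx_b$. Its stationary flux is
\begin{align}
Q(\tau)=\pi(\tau^-)\,\kappa_zx_b=\kappa_z\,\pi(B)\,x_ax_b .
\end{align}
This is symmetric in $a$ and $b$, which proves reversibility. The chain is irreducible because every edge can be dropped. Let $\cG$ be its generator, and put $\nabla_\tau f=f(\tau^-)-f(\tau^+)$. The Dirichlet form is
\begin{align}
\cE(f)=-\E[f\,\cG f]=\frac12\sum_\tau Q(\tau)(\nabla_\tau f)^2 .
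\end{align}

\subsection{Switching one path}

Let $I$ and $F$ be independent samples from $\pi$. Let $\mathcal A_v$ be the event that $v$ is a hole of $I$ but not of $F$. It has probability $q_v(1-q_v)$. On this event, the component of $v$ in the symmetric difference $I\oplus F$ is a path $P$ that starts at $v$ with an edge of $F$.

\begin{lemma}\label{lem:switch}
For every function $f$ on matchings,
\begin{align}\label{eq:switch}
\Cov(\chi_v,f)=\E\big[\one_{\mathcal A_v}\big(f(I)-f(I\oplus P)\big)\big].
\end{align}
Consequently,
\begin{align}\label{eq:rowsum}
\sum_{z\ne v}|\Cov(\chi_v,\chi_z)|\le q_v(1-q_v).
\end{align}
As functions of $\theta$ in the maximum norm, $\ln(q_v/h_v)$ is $1$-Lipschitz and $\ln q_v$ is $2$-Lipschitz.
\end{lemma}

Bounds of the form \eqref{eq:rowsum} are known; see, for example, Ref.~\cite{aasv}.

\begin{proof}
Since $I$ and $F$ are independent and identically distributed,
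\[
\Cov(\chi_v,f)=\tfrac12\E\big[(\chi_v(I)-\chi_v(F))(f(I)-f(F))\big]=\E\big[\one_{\mathcal A_v}(f(I)-f(F))\big].
\]
The map $(I,F)\mapsto(F\oplus P,I\oplus P)$ is an involution of $\mathcal A_v$. It preserves the multiset of edges, and hence $\pi(I)\pi(F)$. We may therefore replace $f(F)$ by $f(I\oplus P)$, which gives \eqref{eq:switch}.

The hole sets of $I$ and $I\oplus P$ differ only at the two ends of $P$. So $f=\sum_{z\ne v}\pm\chi_z$ changes by at most $1$, for any choice of signs. This gives \eqref{eq:rowsum}.

Finally, $\partial q_v/\partial\theta_z=\Cov(\chi_v,\chi_z)$. The derivative of $\ln(q_v/h_v)$ in $\theta_v$ is thus $-q_v$. By \eqref{eq:rowsum}, its other partial derivatives have absolute values summing to at most $1-q_v$. Its gradient therefore has $\ell_1$ norm at most $1$. The claim for $\ln q_v$ follows by adding $\theta_v$.
\end{proof}

\begin{lemma}\label{lem:flow}
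There are functions $J_v\ge0$ on moves, one for each $v\in U$, such that $\Cov(\chi_v,f)=\sum_\tau J_v(\tau)\nabla_\tau f$ for all $f$. The function $J_v$ vanishes on moves with pivot $v$. For every $z$ and every move $\tau$ with pivot $z$,
\begin{align}\label{eq:congestion}
\sum_vJ_v(\tau)\le\frac{q_z}{\kappa_z}Q(\tau),\qquad
J_v(\tau)\le\frac{q_{vz}}{\kappa_z}Q(\tau),\qquad
\sum_{\tau'\text{ with pivot }z}J_v(\tau')\le q_v .
\end{align}
\end{lemma}

\begin{proof}
On $\mathcal A_v$, list the vertices of $P$ as $y_0=v,z_1,y_1,z_2,\dots$. Let $b_i=y_{i-1}z_i\in F$. Let $a_i$ be the edge of $I$ at $z_i$, or $\varnothing$ if $P$ ends at $z_i$. Define the matchings
\[
B_i=I-\{a_1,\dots,a_i\}+\{b_1,\dots,b_{i-1}\},\qquad
B_i'=F-\{b_1,\dots,b_i\}+\{a_1,\dots,a_{i-1}\}.
\]
The moves $\tau_i=(z_i,B_i,a_i,b_i)$, performed in order, lead from $I$ to $I\oplus P$. Let $J_v(\tau)$ be the probability that $\mathcal A_v$ occurs and this sequence contains $\tau$. Telescoping in \eqref{eq:switch} gives the covariance identity. The pivots $z_i$ are distinct and differ from $v$. This gives the vanishing statement and the third bound.

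Now fix $\tau=(z,B,a,b)$. To each triple $(I,F,v)$ whose sequence contains $\tau$, say as $\tau_i$, assign the code $B'=B_i'$. The code has holes at $v$ and $z$. As multisets of edges, $I+F=B+B'+a+b$, so
\[
\pi(I)\pi(F)=\pi(B)\pi(B')x_ax_b=\pi(B')\,Q(\tau)/\kappa_z .
\]
The code determines the triple. Indeed, $y_{i-1}$ is the endpoint of $b$ other than $z$. Since $B\oplus B'=(I\oplus F)-\{a,b\}$, the component of $y_{i-1}$ in $B\oplus B'$ is the initial segment $P'=(y_0,\dots,y_{i-1})$ of $P$, possibly a single vertex. This identifies $v=y_0$, and then $I=(B\oplus P')+a$ and $F=(B'\oplus P')+b$.

Summing $\pi(B')$ over all matchings with a hole at $z$ gives the first bound. Summing over those with holes at both $v$ and $z$ gives the second.
\end{proof}

\subsection{Consequences of admissibility}

\begin{lemma}\label{lem:ineq}
Let $(\theta,\kappa)$ be admissible, let $f$ be any function, and let $g=\sum_vs_v\chi_v$ with $|s_v|\le1$. Then
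\begin{align}
|\Cov(g,f^2)|&\le4\sqrt{L\,\cE(f)\,\E f^2}+8L\,\cE(f),\label{eq:transport}\\
\Cov(\chi_v,f)^2&\le2Lq_v^2\,\cE(f)\qquad\text{for all }v\in U,\label{eq:single}\\
\E\,e^{\Gamma/L}&\le e^{e^2}.\label{eq:mgf}
\end{align}
\end{lemma}

\begin{proof}
Put $\Phi=\E[\Gamma f^2]$. Since $\kappa_z\ge q_z$, Lemma~\ref{lem:flow} gives $\sum_vJ_v\le Q$. By reversibility and the definition of $\Gamma$, both $\sum_\tau Q(\tau)f(\tau^-)^2$ and $\sum_\tau Q(\tau)f(\tau^+)^2$ are at most $\Phi$. The Cauchy--Schwarz inequality now gives
\begin{align}\label{eq:first}
|\Cov(g,f^2)|\le\sum_\tau Q(\tau)\,|\nabla_\tau f|\,|f(\tau^-)+f(\tau^+)|\le\sqrt{8\,\cE(f)\,\Phi}.
\end{align}
Because $0\le\rho_y\le L$, the function $\Gamma/L$ is itself a constant plus a function of the same form as $g$. Applying \eqref{eq:first} to it, and using $\E\Gamma\le L$, we obtain
\[
\Phi\le L\,\E f^2+L\sqrt{8\,\cE(f)\,\Phi}\le L\,\E f^2+\tfrac12\Phi+4L^2\cE(f).
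\]
Hence $\Phi\le2L\,\E f^2+8L^2\cE(f)$. Substituting this into \eqref{eq:first} proves \eqref{eq:transport}.

Next, use the last two bounds in \eqref{eq:congestion}, followed by $\kappa_z\ge q_z+\delta$ and \eqref{eq:rowsum}:
\[
\sum_\tau\frac{J_v(\tau)^2}{Q(\tau)}
\le q_v\sum_{z\ne v}\frac{q_{vz}}{\kappa_z}
\le q_v\sum_{z\ne v}\Big(q_v+\frac{|\Cov(\chi_v,\chi_z)|}{\delta}\Big)
\le q_v^2\Big(2n+\frac1\delta\Big)\le Lq_v^2 .
\]
Cauchy--Schwarz applied to $\sum_\tau J_v(\tau)\nabla_\tau f$ proves \eqref{eq:single}.

For \eqref{eq:mgf}, put $c_y=\rho_y/L\in[0,1]$. By Lemma~\ref{lem:switch},
\[
\ln\E\,e^{\sum_yc_y\chi_y}=\ln\frac{Z_{\theta+c}}{Z_\theta}=\int_0^1\sum_yc_y\,q_y(\theta+tc)\,dt\le e^2\sum_yc_y\,q_y(\theta).
\]
Adding the constant part of $\Gamma/L$ gives $\ln\E\,e^{\Gamma/L}\le e^2\,\E\Gamma/L\le e^2$.
\end{proof}

\section{A Linear Bound on the Average Rate}\label{app:rate}

This note proves Proposition~\ref{prop:rate}. Fix a symmetric field and put $\varphi_v=q_v/h_v$. Thus $\varphi_v$ is the partition function of $H-v$ divided by that of $H$, and $x_{yz}q_yq_z=w_{yz}\varphi_y\varphi_z$.

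For $S\subseteq V$, let $\psi(S)$ be the total weight of all matchings of $G[S]$, where each hole $v\in S$ contributes a factor $h_v$. Grouping the matchings of $H$ by their unused rungs gives
\begin{align}
Z_\theta=\sum_{S\subseteq V}\psi(S)^2,\qquad
\varphi_v=\varphi_{v'}=\frac1{Z_\theta}\sum_{S\not\ni v}\psi(S)\,\psi(S+v)\le\frac12 ,
\end{align}
where the inequality is the arithmetic-geometric mean inequality. This proves $q_v\le h_v/2$. We now bound the sum.

\subsection{Bipartite graphs}

If $G$ is bipartite, so is $H$. Let $y$ and $z$ be adjacent, and apply \eqref{eq:switch} with $v=y$ and $f=\chi_z$. Only paths ending at $z$ contribute. Such a path has odd length, so its last edge lies in $F$ and $z$ is a hole of $I$. Every contribution is therefore non-negative, and $q_yq_z\le q_{yz}$. Since $x_{yz}q_{yz}$ is the probability that the edge $yz$ is present,
\[
\sum_{y,z\in U}x_{yz}q_yq_z\le2\,\E|M|\le2n .
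\]

\subsection{Non-bipartite graphs}

The following inequality takes the place of positive correlation.

\begin{lemma}\label{lem:reflection}
For every $y\in V$ and $C\subseteq V\setminus\{y\}$,
\begin{align}
\varphi_y\sum_{z\in C}W_{yz}\varphi_z\le3+\varphi_y\gamma,\qquad\text{where}\quad\gamma^2=\sum_{z\in C}W_{yz}^2 .
\end{align}
\end{lemma}

\begin{proof}
Let $H_0=H-y-y'$. We consider three vertices that may be attached to $H_0$. Two are $y$ and $y'$, with their original monomer weights and edges, except that the rung $yy'$ is omitted. The third is a new vertex $o$ of monomer weight $0$, joined to each $z\in C$ by an edge of weight $W_{yz}$. For $X\subseteq\{o,y,y'\}$, let $[X]$ be the partition function of $H_0+X$ divided by that of $H_0$. Separating the matchings that use the rung $yy'$ from those that do not gives
\begin{align}\label{eq:brackets}
\varphi_y=\frac{[y']}{1+[y,y']},\qquad
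\sum_{z\in C}W_{yz}\varphi_z=\frac{[o]+[o,y,y']}{1+[y,y']} .
\end{align}

\emph{Step 1: switching.} We show, by an argument of the kind used in Ref.~\cite{jsv}, that
\begin{align}\label{eq:three}
[o,y,y']\le[o]\,[y,y']+[o,y]\,[y']+[o,y']\,[y].
\end{align}
Take a matching $M_0$ of $H_0$ and a matching $M_1$ of $H_0+\{o,y,y'\}$ of nonzero weight. Then $M_1$ covers $o$, and the component of $o$ in $M_0\oplus M_1$ is a path $P$ starting at $o$. Neither $y$ nor $y'$ can be an interior vertex of $P$. According as $P$ ends in $H_0$, at $y$, or at $y'$, the pair $(M_0\oplus P,M_1\oplus P)$ is counted by the first, second, or third product on the right. The map preserves the multisets of edges and of holes, and hence the weight. It is injective, because $P$ is still the component of $o$ in the symmetric difference. This proves \eqref{eq:three}.

\emph{Step 2: inner products.} Consider real functions on the subsets of $V\setminus\{y\}$, with the standard inner product. Let $\psi_0$ be the restriction of $\psi$ to these subsets, scaled to have norm $1$. Define the operators
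\[
(\sigma_zf)(S)=\one[z\in S]\,f(S-z),\qquad
\mathsf A=h_y+\sum_{z\in V\setminus\{y\}}W_{yz}\sigma_z,\qquad
\mathsf B=\sum_{z\in C}W_{yz}\sigma_z .
\]
Attaching $y$ to a copy of $G[S]$ acts on its partition function as $\mathsf A$, because $y$ is either a hole or matched to some $z\in S$. Likewise, attaching $o$ acts as $\mathsf B$. Put $\alpha=\langle\mathsf A\psi_0,\psi_0\rangle$ and $\beta=\|\mathsf A\psi_0\|$, so that $0\le\alpha\le\beta$. Group matchings by their unused rungs again, and note that $0\le\mathsf B\psi_0\le\mathsf A\psi_0$ pointwise. This gives
\begin{gather*}
[y]=[y']=\alpha,\qquad [y,y']=\beta^2,\qquad [o]=\langle\mathsf B\psi_0,\psi_0\rangle\le\alpha,\\
[o,y']=\langle\mathsf B\psi_0,\mathsf A\psi_0\rangle\le\beta^2,\qquad
[o,y]=\langle\mathsf B\mathsf A\psi_0,\psi_0\rangle\le\beta\,\|\mathsf B^{\top}\psi_0\| .
\end{gather*}

\emph{Step 3: the commutator.} We have $(\sigma_z^\top f)(S)=\one[z\notin S]f(S+z)$. Hence $\sigma_u$ commutes with $\sigma_z^\top$ for $u\ne z$, while $\sigma_z\sigma_z^\top-\sigma_z^\top\sigma_z$ is diagonal with entries $\pm1$. Therefore
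\[
\|\mathsf B^\top\psi_0\|^2=\|\mathsf B\psi_0\|^2+\big\langle\psi_0,(\mathsf B\mathsf B^\top-\mathsf B^\top\mathsf B)\psi_0\big\rangle\le\beta^2+\gamma^2,
\]
and so $[o,y]\le\beta(\beta+\gamma)$. Inserting these bounds into \eqref{eq:three} yields
\[
[o]+[o,y,y']\le\alpha(1+3\beta^2)+\alpha\beta\gamma\le(1+\beta^2)(3\alpha+\gamma).
\]
By \eqref{eq:brackets}, $\sum_{z\in C}W_{yz}\varphi_z\le3\alpha+\gamma$ and $\varphi_y\alpha=\alpha^2/(1+\beta^2)\le1$. The lemma follows.
\end{proof}

For each $y\in V$, apply Lemma~\ref{lem:reflection} with $C=\{z\in V\setminus\{y\}:\varphi_z\ge\varphi_y\}$, and write $d_y=\varphi_y\sum_{z\in C}W_{yz}\varphi_z$. This choice of $C$ gives
\[
\varphi_y^2\gamma^2\le\lambda\sum_{z\in C}W_{yz}\varphi_y^2\le\lambda d_y .
\]
Thus $d_y\le3+\sqrt{\lambda d_y}\le3+(\lambda+d_y)/2$, that is, $d_y\le6+\lambda$.

Each edge of $G$ is counted in $d_y$ for at least one of its endpoints. There are two orientations of each edge and two copies of $G$. Adding the rungs, we obtain
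\[
\sum_{y,z\in U}w_{yz}\varphi_y\varphi_z\le4\sum_{y\in V}d_y+2\sum_{v\in V}\varphi_v^2\le4n(6+\lambda)+\frac n2\le29\blam n .
\]
This completes the proof of Proposition~\ref{prop:rate}.

\section{Annealing along an Admissible Schedule}\label{app:run}

Throughout this note, we fix an admissible schedule with $k\le K$ phases.

The total edge weight of $H$ is at most $\lambda n(n-1)+n\le h_*^2$, so $\sum_ex_e\le1$ at time $0$. An attempt in the first line of Algorithm~\ref{alg:run} produces an edge set $M$ with probability proportional to $\prod_{e\in M}x_e$. It produces the empty set with probability $\prod_e(1+x_e)^{-1}\ge1/e$. Thus each attempt succeeds with probability at least $1/e$, the matching $X_0$ has exactly the law $\pi_0$, and $q_z\ge1/e$ for all $z$ at time $0$.

\subsection{Moments of the weight}

Let $g_t=\sum_v\dot\theta_v(t)\chi_v$ and $\bar g_t=g_t-\E_{\pi_t}g_t$. Then $\frac{d}{dt}\ln Z_t=\E_{\pi_t}g_t$ and $\dot\pi_t=\bar g_t\pi_t$. Define $\bar Y_t=\exp\int_0^t\bar g_{t'}(X_{t'})\,dt'$, so that $\bar Y_k=YZ_0/Z_k=\bar Y$.

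\begin{lemma}\label{lem:moments}
For real $j$, let $u_t(M)=\E\big[\bar Y_t^{\,j}\,\one[X_t=M]\big]/\pi_t(M)$. If $j=1$, then $u_t\equiv1$. In general, if the speed satisfies $T\ge8|2j-1|L$, then
\begin{align}
\big(\E_{\pi_t}u_t^2\big)^{1/2}\le\exp\big(2(2j-1)^2Lt/T\big).
\end{align}
\end{lemma}

\begin{proof}
Let $\cG_t$ and $\cE_t$ be the generator and Dirichlet form at time $t$, at unit speed. Within each phase, the row vector $\nu_t=u_t\pi_t$ satisfies the forward equation $\dot\nu_t=T\nu_t\cG_t+j\bar g_t\nu_t$. By reversibility,
\[
\dot u_t=T\cG_tu_t+(j-1)\bar g_tu_t,\qquad u_0\equiv1 .
\]
For $j=1$, the solution is $u_t\equiv1$.

In general, put $c=|2j-1|$ and $N_t=\E_{\pi_t}u_t^2$. We differentiate both $u_t$ and $\pi_t$, and then use \eqref{eq:transport} and $T\ge8cL$:
\begin{align*}
\dot N_t&=-2T\cE_t(u_t)+(2j-1)\Cov_{\pi_t}(g_t,u_t^2)\\
&\le-T\cE_t(u_t)+4c\sqrt{L\,\cE_t(u_t)\,N_t}\ \le\ \frac{4c^2L}{T}N_t .
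\end{align*}
The function $N_t$ is continuous across phase boundaries, and $N_0=1$. Integrating proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
The identity is the case $j=1$ of Lemma~\ref{lem:moments}. For $j\in\{p+1,-p\}$ we have $|2j-1|=2p+1\le3p$, so the lemma applies at speed $T_p$. It gives
\[
\E\bar Y^j=\E_{\pi_k}u_k\le\exp(18p^2LK/T_p)\le e^{p/10}.\qedhere
\]
\end{proof}

For $j=0$, the function $u_t$ is the density of $X_t$ with respect to $\pi_t$. At any speed $T\ge T_1$, its $L^2(\pi_t)$ norm is at most $2$. By Cauchy--Schwarz, every function $f$ then satisfies
\begin{align}\label{eq:warm}
\E f(X_t)\le2\big(\E_{\pi_t}f^2\big)^{1/2}.
\end{align}

\subsection{Estimating the hole probabilities}

\begin{lemma}\label{lem:learn}
Suppose the last phase has $s=0$, and let $q_v$ refer to its constant field. In a run at speed $T_1$, for each $v$,
\[
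\Pr\Big[\Big|\int_{k-1}^k\chi_v(X_t)\,dt-q_v\Big|>\frac{q_v}2\Big]\le\frac14 .
\]
\end{lemma}

\begin{proof}
Let $\pi$ and $\cG$ refer to the last phase. Put $g=\chi_v-q_v$ and $f=(-\cG)^{-1}g$, with the inverse taken on mean-zero functions. Since $\E_\pi[gf]=\cE(f)$, inequality \eqref{eq:single} gives $\E_\pi[gf]\le2Lq_v^2$.

Suppose first that the phase starts from $\pi$. The operators $e^{t\cG}$ are positive semidefinite in $L^2(\pi)$, so
\[
\Var\int_{k-1}^kg(X_t)\,dt=2\int_0^1(1-t)\,\E_\pi\big[g\,e^{tT_1\cG}g\big]\,dt\le\frac2{T_1}\E_\pi[gf]\le\frac{4Lq_v^2}{T_1}.
\]
By Chebyshev's inequality, the failure probability is then at most $16L/T_1\le1/64$.

For the actual run, apply \eqref{eq:warm} at time $k-1$ to the conditional failure probability given $X_{k-1}$. This function takes values in $[0,1]$ and has $\pi$-mean at most $1/64$. The failure probability is therefore at most $2\sqrt{1/64}=1/4$.
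\end{proof}

\subsection{Cost of a run}

\begin{lemma}\label{lem:cost}
A run at speed $T\ge T_1$ can be simulated exactly. For $\eta\in(0,1/2)$, the simulation takes time $O\big(TKL\log(TKL/\eta)\log n\big)$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Drawing $X_0$ takes time $O(n^2\log(1/\eta))$, except with probability $\eta/3$.

Let $x^0$ and $\rho^0$ be the values of $x$ and $\rho$ at the start of a phase. During the phase, $x_{yz}(t)$ stays within a factor $e^2$ of $x^0_{yz}$. In $O(n^2)$ time per phase, we tabulate the cumulative sums of $(\kappa_z)_z$ and, for each $y$, of $(x^0_{yz}\kappa_z)_z$. We keep the current holes in a binary tree of partial sums, where $y$ has weight $\rho_y^0$. We generate two kinds of proposals.
\begin{itemize}
\item At rate $T\sum_z\kappa_z$, choose $z$ in proportion to $\kappa_z$ and drop its edge, if it has one.
\item At rate $e^2T\sum_{y\in D(X_t)}\rho^0_y$, choose a hole $y$ in proportion to $\rho_y^0$, and then $z$ in proportion to $x^0_{yz}\kappa_z$. With probability $x_{yz}(t)/(e^2x^0_{yz})$, perform the move in which $z$ takes $y$.
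\end{itemize}
This gives exactly the required rates. A proposal costs $O(\log n)$, including the updates of $\ln Y$ and of the time each vertex has spent as a hole. The total proposal rate is at most $e^4T\,\Gamma_t(X_t)$, where $\Gamma_t$ denotes $\Gamma$ at time $t$.

For $\omega>0$ and $a\ge0$ we have $a^2\one[a>\omega]\le8e^{a-\omega/2}$. Hence \eqref{eq:mgf} and \eqref{eq:warm} give
\[
\E\big[\Gamma_t(X_t)\,\one[\Gamma_t(X_t)>\omega L]\big]=O(Le^{-\omega/4}).
\]
The expected number of proposals made while $\Gamma_t(X_t)>\omega L$ is thus $O(TKLe^{-\omega/4})$. Take $\omega$ to be a large constant times $\log(TKL/\eta)$. Then there is no such proposal, except with probability $\eta/3$.

The number of other proposals is stochastically dominated by a Poisson variable of mean $e^4TKL\omega$. It exceeds twice this mean with probability at most $\eta/3$. Since $TL\ge n^2$, the stated bound also covers the tables and the initial sample.
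\end{proof}

\section{Nearly Quadratic Running Time for All Graphs}\label{app:main}

\subsection{The feedback rule}

\begin{proof}[Proof of Proposition~\ref{prop:feedback}]
The estimates satisfy $\hat q_v=\hat q_{v'}$, so by induction the velocities and the field are symmetric. Proposition~\ref{prop:rate} therefore applies at all times. Define
\[
r_y(\theta)=\sum_zx_{yz}(q_z+\delta)=\frac1{h_y}\sum_zw_{yz}\Big(\frac{q_z}{h_z}+\frac\delta{h_z}\Big).
\]
By Lemma~\ref{lem:switch}, the logarithms of $q_z/h_z$ and $\delta/h_z$ are $1$-Lipschitz in $\theta$. So is $\ln(h_yr_y)$. Consequently, during a phase with velocity $s$,
\begin{align}\label{eq:control}
-1-s_y\le\frac{d}{dt}\ln r_y\le1-s_y ,
\end{align}
whatever the other coordinates of $s$ are.

The sum that the algorithm compares with $\Lambda$ is within a factor $2$ of $r_y$ at the start of the phase. Since $2e^2<15$, inequality \eqref{eq:control} has the following consequences.
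\begin{itemize}
\item If $s_y=-1$, then $r_y$ starts at most $2\Lambda$, does not decrease, and stays at most $15\Lambda$.
\item If $s_y=+1$, then $r_y$ starts above $\Lambda/2$, does not increase, and stays at least $\Lambda/15$.
\end{itemize}
At time $0$ we have $r_y\le2$. By induction over the phases, $r_y\le15\Lambda$ at all times. Moreover, $r_y\ge\Lambda/15$ from the first phase with $s_y=+1$ onward.

The upper bound and Proposition~\ref{prop:rate} give
\begin{align}\label{eq:average}
\sum_yq_yr_y=\sum_{y,z}x_{yz}q_yq_z+\delta\sum_z\sum_yx_{yz}q_y\le R+\delta\cdot2n\cdot15\Lambda=2R .
\end{align}

We now check admissibility. During a phase, $q_z$ changes by a factor of at most $e^2$, so it stays within a factor $15$ of $\hat q_z$. Hence
\[
q_z+\delta\le\kappa_z\le225(q_z+\delta).
\]
It follows that $\rho_y\le225r_y\le15^3\Lambda=L$. By \eqref{eq:average} and $R\ge2n$, we also have $\E_{\pi_t}\Gamma\le225(4n+2R)\le900R\le L$.

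Finally, consider time $K$. The vertices that had $s_y=+1$ in some phase satisfy $r_y\ge\Lambda/15$. By \eqref{eq:average}, their hole probabilities sum to at most $30R/\Lambda=1/3$. Every other vertex has $h_y=h_*e^{-K}\le1/(6n)$, and so $q_y\le1/(12n)$ by Proposition~\ref{prop:rate}. These vertices contribute at most $1/6$. The expected number of holes is at most $1/2$, so the matching is perfect with probability at least $1/2$.
\end{proof}

\subsection{Sampling}

\begin{proof}[Proof of Theorems~\ref{thm:bip} and~\ref{thm:main}]
Put $\ell=\ln(n\blam/\eps)$. We prove the time bound $O(R^2\ell^6)$, which gives both theorems. We first analyze the algorithm with no time limit.

\emph{Learning.} At time $0$ we have $q_z\in[1/e,1]$, so the initial estimate $1/2$ is within a factor $2$. Suppose the estimates used for the first $k<K$ phases are within a factor $2$, and condition on them. By Proposition~\ref{prop:feedback}, these phases are admissible. So is the temporary phase, which holds the final pair $(\theta(k),\kappa)$ fixed.

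The new runs use fresh randomness, so Lemma~\ref{lem:learn} applies to each of them. By Hoeffding's inequality, a given median lies outside $[q_v/2,3q_v/2]$ with probability at most $\eps/(8nK)$. By symmetry, $q_{v'}=q_v$. A union bound shows that all estimates are within a factor $2$, except with probability $\eps/8$. We condition on such estimates. The full schedule is then admissible, and the set $\mathcal P$ of perfect matchings satisfies $\pi_K(\mathcal P)\ge1/2$.

\emph{Rejection.} Proposition~\ref{prop:weights} and the choice of $p$ give
\begin{align}\label{eq:tails}
\E\big[\bar Y\,\one[\bar Y>2]\big]\le2^{-p}e^{p/10}\le e^{-p/2}\le\frac\eps{16},\qquad
\Pr[\bar Y<1/2]\le2^{-p}e^{p/10}\le\frac\eps{16}.
\end{align}
Hence $c=4Y_*Z_0/Z_K$ lies in $[2,8]$, except with probability $\eps/8$. Condition on such a value. One trial accepts a given $M\in\mathcal P$ with probability
\[
\frac1c\,\E\big[\min\{\bar Y,c\}\,\one[X_K=M]\big]=\frac{\pi_K(M)-\zeta(M)}c,
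\qquad \zeta(M)=\E\big[(\bar Y-c)_+\one[X_K=M]\big].
\]
By \eqref{eq:tails}, $\sum_M\zeta(M)\le\eps/16$. Each trial therefore accepts with probability at least $1/32$, and all trials fail with probability at most $\eps/8$.

The law of an accepted matching is proportional to $\pi_K-\zeta$ on $\mathcal P$. Thus $\pi_K(\,\cdot\mid\mathcal P)$ is a mixture of this law and another one, and the latter has weight $\zeta(\mathcal P)/\pi_K(\mathcal P)\le\eps/8$. So the accepted matching is within total variation distance $\eps/8$ of $\pi_K(\,\cdot\mid\mathcal P)$. By Section~\ref{sec:pivot}, the image of $\pi_K(\,\cdot\mid\mathcal P)$ under $M\mapsto S(M)$ is $\mu$.

\emph{Running time.} We have $K,p=O(\ell)$ and $L=O(R)$, and the algorithm makes $O(\ell^2)$ runs. Apply Lemma~\ref{lem:cost} with $\eta$ equal to $\eps/8$ divided by the maximum number of runs. Then $\log(TKL/\eta)=O(\ell)$ at both speeds. Except with probability $\eps/8$, every run whose schedule is admissible meets the bound of the lemma. In that case, if all estimates are accurate, the $O(\ell^2)$ learning runs cost $O(R^2\ell^4)$ each, and the $O(\ell)$ runs at speed $T_p$ cost $O(R^2\ell^5)$ each. The remaining work is of lower order, so the total is $O(R^2\ell^6)$.

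Stopping the algorithm at this time affects only the failure events already counted. The five error terms sum to at most $5\eps/8<\eps$.
\end{proof}

\subsection{Estimating the normalizing constant}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Construct the schedule as above. This fails with probability at most $1/16$. Since $\cZ=Z_K\pi_K(\mathcal P)$, Proposition~\ref{prop:weights} with $p=1$ shows that a run at speed $T_1$ satisfies
\[
\E\big[Y\one[X_K\in\mathcal P]\big]=\frac{\cZ}{Z_0},\qquad
\frac{\E\big[Y^2\one[X_K\in\mathcal P]\big]}{(\cZ/Z_0)^2}\le\frac{e^{1/10}}{\pi_K(\mathcal P)^2}<5 .
\]
Moreover, $Z_0=a\,h_*^{2n}\prod_e(1+x_e)$, where $x$ is evaluated at time $0$ and $a\ge1/e$ is the success probability of one attempt in the first line of Algorithm~\ref{alg:run}.

By Chebyshev's inequality, $O(\eps^{-2})$ runs estimate $\cZ/Z_0$, and $O(\eps^{-2})$ attempts estimate $a$, each to relative error $\eps/3$ and with failure probability at most $1/16$. Together they determine $\cZ$ to relative error $\eps$. By Lemma~\ref{lem:cost}, imposing the stated time limit adds at most $1/16$ to the failure probability.
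\end{proof}

\section{A Quadratic Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n\ge7$ and $k=\lfloor(n-1)/3\rfloor$. Let $G_0$ be the complete bipartite graph with sides $V_1$ and $V_2$ of sizes $k$ and $l=n-k\ge2k+1$. Call $S$ \emph{balanced} if $|S\cap V_1|=|S\cap V_2|$. The GBS distribution of $G_0$ is supported on balanced sets.

Choose distinct $u_1,u_2\in V_1$ and distinct $v_1,v_2\in V_2$ uniformly at random. Form $G_1$ by replacing the edges $u_1v_1$ and $u_2v_2$ with $u_1u_2$ and $v_1v_2$. In the adjacency lists, each new neighbor takes the position of the removed one. All degrees are unchanged, and they are at least $k\ge n/3-1$.

We claim that unbalanced sets have constant probability in $G_1$. Put
\[
\Sigma=\sum_{j=0}^k\binom kj\binom lj\lambda^{2j}(j!)^2 .
\]
A perfect matching of a balanced set uses both new edges or neither. A balanced set with $j$ vertices on each side thus has at most $2\,j!$ perfect matchings, and balanced sets have total weight at most $4\Sigma$.

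If such a set avoids $v_1$ and $v_2$, then adding these two vertices gives an unbalanced set with $j!$ perfect matchings. For $j\le k$,
\[
\binom{l-2}j\Big/\binom lj=\frac{(l-j)(l-j-1)}{l(l-1)}\ge\frac14 .
\]
So unbalanced sets have total weight at least $\lambda^2\Sigma/4$. Their probability is at least $p_\lambda=\lambda^2/(16+\lambda^2)$.

Consider a sampler with error $\eps\le p_\lambda/4$ that makes at most $t$ queries. It outputs an unbalanced set with probability at most $p_\lambda/4$ on $G_0$, and at least $3p_\lambda/4$ on every $G_1$. Run it on $G_0$ and on the random $G_1$ with the same internal randomness. The queries made on $G_0$ are independent of the choice of $G_1$. Any fixed query has different answers on the two graphs with probability $O(n^{-2})$, since it must involve one of the four modified pairs. The two executions therefore differ with probability $O(t/n^2)$. This probability must be at least $p_\lambda/2$, so $t=\Omega(p_\lambda n^2)$.
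\end{proof}

\end{document}
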